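\documentclass[12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfTh}{\mathbf{\Theta}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\AC}{\mathbf{AC}}
\newcommand{\CS}{\mathbf{CS}}
\newcommand{\CV}{\mathbf{CV}}
\newcommand{\MX}{\mathbf{MX}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title[A scaling argument for stable sums]{A scaling argument for the stable sums of regularly varying time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The stable sums method of Buritic\'a and Naveau infers high return levels from block sums of $|\bfX_t|^\alpha$, where $(\bfX_t)$ is a stationary regularly varying series with index $\alpha$. Its supporting theorem makes two claims: a large deviation approximation with constant one, and a stable limit with unit parameter. We give a short, self-contained treatment of both. It rests on one scaling property, and needs no cluster process, time-change formula or point process. The first claim is proved as stated. The second is false as printed, as two examples show, and we prove it in every case where it is true. Under the original hypotheses we obtain an expansion of the characteristic function, which gives a necessary and sufficient condition for the stable limit. This condition holds under a variance bound on the small values.
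\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Extremes of environmental time series tend to come in clusters, and most estimators of high return levels have to correct for this. Buritic\'a and Naveau \cite{BN} avoid the correction by summing the $\alpha$-th powers of the observations over blocks, $\alpha$ being the tail index. Their Theorem~6.1 asserts that the tail of such a sum is insensitive to clustering, and that the sum is asymptotically stable with unit parameter. The known route to these statements goes through a description of the clusters, although the tail constant in the end does not depend on them.

Our goal is a proof that never describes a cluster. We obtain the large deviation statement under exactly the hypotheses of \cite{BN}. The stable limit cannot be obtained in that generality, because \emph{it does not follow from those hypotheses, whatever the centering}. We prove instead that, under the same hypotheses, it holds if and only if two explicit numerical sequences have the right limiting behaviour. We also give a simple sufficient condition.

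Section~\ref{sec:asymptotics} recalls the two claims and discusses earlier work. The assumptions are collected in Section~\ref{sec:setting}, and the counterexamples in Section~\ref{sec:case}. The theorem is stated in Section~\ref{sec:theory}, and Section~\ref{sec:conclusion} concludes. The complete proof is in Appendix~\ref{sec:proof}; it does not use Section~\ref{sec:case}.

\subsection{Motivation}
Take a block of non-negative observations with tail index one. Discard the values below a threshold $\epsilon$, add up the others, and cap the total at $x$. Call $G(\epsilon,x)$ the normalized mean of the result. Multiplying both levels by $c$ makes the relevant events $c$ times rarer and the capped total $c$ times larger. In the limit, $G$ therefore depends on $x/\epsilon$ only, and
\[
G(\epsilon,y)-G(\epsilon,x)\;=\;G(x,K)-G(y,K),\qquad K=xy/\epsilon .
\]
Now let $\epsilon\downarrow0$. On the left the threshold disappears, which leaves the integral over $[x,y]$ of the tail of the block sum. On the right the cap disappears, which leaves the mean of the sum of the values in $(x,y]$. The mean of a sum ignores dependence, and hence so does the tail.

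\section{Asymptotics of the $\alpha$-power sums}\label{sec:asymptotics}

Throughout, $(\bfX_t)_{t\in\mathbb Z}$ is a stationary regularly varying series in $\mathbb R^d$ with index $\alpha>0$, and $|\cdot|$ is the supremum norm, as in \cite{BN}. We write
\[
Z_t=|\bfX_t|^\alpha,\qquad S_n=Z_1+\dots+Z_n,\qquad r_n=\lfloor n/k_n\rfloor,
\]
where the block lengths $k_n$ are positive integers. We choose $(a_n)$ with $n\P(Z_0>a_n)\to1$.

The first claim of \cite[Theorem~6.1]{BN} is that, for suitable levels $x_{k_n}\to\infty$ and each coordinate $j$,
\begin{equation}\label{eq:LD}
\frac{k_n\,\P(X_0(j)>x_{k_n})}{\P(S_{k_n}>x_{k_n}^\alpha)}\;\to\;m(j):=\lim_{x\to\infty}\frac{\P(X_0(j)>x)}{\P(|\bfX_0|>x)} .
\end{equation}
This is equation (2) of \cite{BN} with $p=\alpha$ and $c(\alpha)=1$. The second claim is that
\begin{equation}\label{eq:CLT}
(S_n-d_n)/a_n\;\xrightarrow{d}\;\xi_1,\qquad d_n=n\,\E[Z_0\1(Z_0\le a_n)],
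\end{equation}
where $\xi_1$ is stable with parameter $a=1$ and skewness $\beta=1$. The factor $n$ in $d_n$ is missing in \cite{BN}. We restore it, since it is needed even for independent observations.

Relation \eqref{eq:LD} is due to Buritic\'a, Mikosch and Wintenberger \cite[Theorem~2.1]{BMW}, as part of their theory of cluster processes in $\ell^p$. That theory builds on the time-change formula of Basrak and Segers \cite{BS} and on the $\alpha$-summability of the spectral tail process; see Janssen \cite{Jan} and the short proofs by Planini\'c and Soulier \cite{PS}. For a fixed number of summands, the special role of index one is known from risk aggregation \cite{BFG}. The argument for \eqref{eq:CLT} is described in \cite{BN} as combining telescopic sums with the $\alpha$-cluster process. It appears in a supplement that we have not seen, so our corrections concern the statement in the main text.

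Stable limits under other hypotheses were obtained through point processes by Davis and Hsing \cite{DH}, and by Basrak, Planini\'c and Soulier \cite{BPS}, who impose a logarithmic moment condition on the cluster at index one. The recent approach by transforms in \cite{MMW} leaves out index one because of the centering.

We borrow several tools. Telescopic sums, and the passage from large deviations of blocks to stable limits, come from Jakubowski \cite{Jak}; see also \cite{BJMW}. The expansion in Section~\ref{sec:proof2} is the classical one for triangular arrays \cite[Chapter~XVII]{Fel}. The Cauchy argument in Section~\ref{sec:proof3} is in the spirit of \cite{DH}. What we believe to be new is the exchange of threshold and cap, which replaces the cluster theory, and the corrected statement with its counterexamples.

\section{Setting}\label{sec:setting}

\subsection{Preliminaries}
For $u\in\mathbb R$, with $\gamma$ denoting Euler's constant, a classical integral gives
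\begin{equation}\label{eq:psi}
\psi(u):=\int_0^\infty\big(e^{iux}-1-iu(x\wedge1)\big)\frac{dx}{x^2}
=-\frac\pi2|u|-iu\log|u|-i\gamma u .
\end{equation}
Thus $e^{\psi}$ is the characteristic function of a stable law with $a=1$, $\beta=1$ and scale $\pi/2$. We use the sign convention of \cite{ST}, in which $\beta=1$ means that only the right tail is heavy.

\subsection{Model assumptions}
Regular variation means that, for every $h\ge0$, as $x\to\infty$,
\begin{equation}\label{eq:RV}
\P\big(x^{-1}(\bfX_t)_{|t|\le h}\in\cdot\,\big|\,|\bfX_0|>x\big)\;\xrightarrow{w}\;\P\big(Y(\bfTh_t)_{|t|\le h}\in\cdot\big),
\end{equation}
where $|\bfTh_0|=1$, and $Y$ is independent of $(\bfTh_t)$ with $\P(Y>y)=y^{-\alpha}$ for $y\ge1$. In particular, the limit $m(j)=\P(Y\Theta_0(j)>1)$ exists. Also, for $0<x<y$ and $z\to\infty$,
\begin{equation}\label{eq:marginal}
\frac{\P(Z_0>xz)}{\P(Z_0>z)}\to\frac1x,\qquad
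\frac{\E[Z_0\1(xz<Z_0\le yz)]}{z\,\P(Z_0>z)}\to\log\frac yx .
\end{equation}

The conditions of \cite{BN}, for levels $z_n\to\infty$, are as follows. They are required for all $\epsilon,\delta>0$ and $u\in\mathbb R$.

\medskip\noindent
$\AC(z_n)$: $\eta_l(\epsilon)\to0$ as $l\to\infty$, where
\[
\eta_l(\epsilon):=\limsup_{n\to\infty}\P\Big(\max_{l\le t\le k_n}Z_t>\epsilon z_n\,\Big|\,Z_0>\epsilon z_n\Big).
\]
$\CS(z_n)$: $\displaystyle\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}
\frac{\P\big(\sum_{t=1}^{k_n}Z_t\1(Z_t\le\epsilon z_n)>\delta z_n\big)}{k_n\P(Z_0>z_n)}=0$.

\medskip\noindent
$\MX(k_n)$: $\E[e^{iuS_n/a_n}]-\big(\E[e^{iuS_{k_n}/a_n}]\big)^{r_n}\to0$.

\medskip
In \cite{BN}, \eqref{eq:LD} is claimed under $\AC(x_{k_n}^\alpha)$ and $\CS(x_{k_n}^\alpha)$, and \eqref{eq:CLT} is claimed under
\begin{equation}\label{eq:H}
n/k_n\to\infty,\qquad\AC(a_n),\qquad\CS(a_n),\qquad\MX(k_n).\tag{H}
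\end{equation}

\section{Case study of two counterexamples}\label{sec:case}

\subsection{Common construction}
Let $d=\alpha=1$ and $X_t=Z_t=\zeta_t+W_t$. The $\zeta_t\ge0$ are i.i.d.\ and regularly varying with index one. The series $W_t\ge0$ is stationary, is independent of $(\zeta_t)$, and has $\P(W_0>z)=o(\P(\zeta_0>z))$. Put $U_n=W_1+\dots+W_n$. We claim that \eqref{eq:H} holds provided that
\begin{equation}\label{eq:ex}
\frac n{k_n}\to\infty,\qquad \frac{k_n}{a_n}\E[\zeta_0\wedge a_n]\to0,\qquad r_n\P(U_{k_n}>\delta a_n)\to0
\end{equation}
for all $\delta>0$, and that $\MX(k_n)$ holds with $U$ in place of $S$.

Indeed, the events $\{Z_0>z\}\supset\{\zeta_0>z\}$ have asymptotically equal probabilities, and $\zeta_0$ is independent of $(Z_t)_{t\ne0}$. This gives \eqref{eq:RV} with $\Theta_t=0$ for $t\ne0$. It also bounds the probability in $\AC(a_n)$ by $k_n\P(Z_0>\epsilon a_n)+o(1)\to0$.

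Next, $Z_t\1(Z_t\le\epsilon a_n)\le\zeta_t\1(\zeta_t\le\epsilon a_n)+W_t$. By \eqref{eq:ex}, Chebyshev's inequality and Karamata's relation $\E[\zeta_0^2\1(\zeta_0\le z)]\sim z^2\P(\zeta_0>z)$,
\[
\limsup_{n\to\infty}r_n\P\Big(\sum_{t=1}^{k_n}\zeta_t\1(\zeta_t\le\epsilon a_n)>\delta a_n\Big)\le\epsilon/\delta^2 .
\]
Together with the last part of \eqref{eq:ex}, this yields $\CS(a_n)$.

Finally, $\chi_n=\E[e^{iu\zeta_0/a_n}]$ satisfies $|\chi_n^n-\chi_n^{r_nk_n}|\le k_n|\chi_n-1|\to0$ by \eqref{eq:ex}. Hence $\MX(k_n)$ follows by independence.

\subsection{Models}
\noindent{\bf A model where no centering works:}
Let $\P(\zeta_0>z)\sim1/(z\log^2z)$, and let $W_t=W$ for all $t$, with $W$ uniform on $[0,1]$. Take $a_n=n/\log^2n$ and $k_n=\lceil n/\log^3n\rceil$. Then $\E\zeta_0<\infty$ and $k_n/a_n\to0$, so \eqref{eq:ex} holds. For $u\ne0$ we have $|\E e^{iunW/a_n}|\le2a_n/(n|u|)\to0$, and
\[
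\big|\E e^{iuk_nW/a_n}\big|^{r_n}=\exp\Big\{-(1+o(1))\frac{u^2r_nk_n^2}{24\,a_n^2}\Big\}\to0,
\]
because $r_nk_n^2/a_n^2\sim\log n$. Thus \eqref{eq:H} holds. However, $\E e^{iuS_n/a_n}\to0$ for every $u\ne0$. So $(S_n-c_n)/a_n$ has no limit in distribution, for any constants $c_n$.

\medskip
\noindent{\bf A mixing model where $d_n$ is the wrong centering:}
The first model is not ergodic, but excluding it on that ground would not save \eqref{eq:CLT}. Let $\P(\zeta_0>z)\sim(\log z)/z$, $a_n=n\log n$ and $k_n=\lceil n/\log^2n\rceil$. The first two parts of \eqref{eq:ex} hold, since $\E[\zeta_0\wedge a_n]\sim\frac12\log^2n$.

Let $\pi$ be a law charging every positive integer, with $\pi(w)\sim w^{-2}\sqrt{\log w}$. Consider the Markov chain which, from state $w$, makes a fresh draw from the law $q(w')\propto\pi(w')e^{-w'^2}$ with probability $e^{-w^2}$, and otherwise stays at $w$. It is irreducible, aperiodic and reversible for $\pi$. Let $(W_t)$ be its stationary version. Then $(Z_t)$ is strongly mixing, and $\E[W_0\wedge z]\sim\frac23(\log z)^{3/2}$.

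We have $U_{k_n}\le k_n(W_0+D)$, where $D$ is the maximum of $k_n$ independent draws from $q$. Jensen's inequality gives $e^{(\E D)^2}\le\E e^{D^2}=O(k_n)$. Therefore
\[
r_n\E\Big[\frac{U_{k_n}}{a_n}\wedge1\Big]\le\frac n{a_n}\Big(\E\Big[W_0\wedge\frac{a_n}{k_n}\Big]+\E D\Big)=O\big((\log n)^{-1/2}\big).
\]
This gives the last part of \eqref{eq:ex}, and $(\E e^{iuU_{k_n}/a_n})^{r_n}\to1$. Covering $\{1,\dots,n\}$ by $r_n+1$ blocks, it also gives $U_n/a_n\to0$ in probability. Thus \eqref{eq:H} holds. By the stable limit theorem for the i.i.d.\ sequence $(\zeta_t)$, the variables $(S_n-n\E[\zeta_0\wedge a_n])/a_n$ converge in distribution. But
\[
\frac{d_n-n\E[\zeta_0\wedge a_n]}{a_n}\ge\frac n{a_n}\,\P\Big(\zeta_0\le\frac{a_n}2\Big)\,\E\Big[W_0\wedge\frac{a_n}2\Big]-n\P(Z_0>a_n),
\]
and the right-hand side is of order $\sqrt{\log n}$. So $(S_n-d_n)/a_n\to-\infty$ in probability.

\section{Asymptotic theory}\label{sec:theory}

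In these models the small values produce an extra spread or an extra drift. Part (ii) below shows that there is no other obstruction. Parts (i) and (ii) use only the hypotheses of \cite{BN}.

\begin{theorem}\label{thm:main}
Let $(\bfX_t)$ be stationary and regularly varying with index $\alpha>0$.

\smallskip\noindent
{\rm(i)} If $z_n\to\infty$ and $\AC(z_n)$, $\CS(z_n)$ hold, then
\begin{equation}\label{eq:tail}
\frac{\P(S_{k_n}>xz_n)}{k_n\P(Z_0>z_n)}\;\to\;\frac1x,\qquad x>0 .
\end{equation}
In particular, \eqref{eq:LD} holds under $\AC(x_{k_n}^\alpha)$ and $\CS(x_{k_n}^\alpha)$.

\smallskip\noindent
{\rm(ii)} Assume \eqref{eq:H}, and put
\[
d_n^*=r_n\E[S_{k_n}\wedge a_n],\qquad v_n=r_n\Var(S_{k_n}\wedge a_n)/a_n^2 .
\]
Then $k_n\P(Z_0>a_n)\to0$ and, for every $u\in\mathbb R$,
\begin{equation}\label{eq:cf}
\E\big[e^{iu(S_n-d_n^*)/a_n}\big]=\exp\big\{\psi(u)-\tfrac12u^2(v_n-2)\big\}+o(1).
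\end{equation}
For any constants $c_n$, and in particular for $c_n=d_n$, the variables $(S_n-c_n)/a_n$ converge to a stable law with $a=1$ if and only if $v_n\to2$ and $(d_n^*-c_n)/a_n$ has a finite limit. The limit law then has $\beta=1$ and scale $\pi/2$.

\smallskip\noindent
{\rm(iii)} Assume \eqref{eq:H}, $k_n\to\infty$, and
\[
\CV:\qquad\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\frac{r_n}{a_n^2}\Var\Big(\sum_{t=1}^{k_n}Z_t\1(Z_t\le\epsilon a_n)\Big)=0 .
\]
Then \eqref{eq:CLT} holds.
\end{theorem}

\begin{remark}
Condition $\CV$ is the bound that one establishes when checking $\CS(a_n)$ by Chebyshev's inequality. It holds for every $m_0$-dependent series, the example used in \cite{BN} to illustrate the hypotheses. Indeed, with $V_t=Z_t/a_n$, the expression in $\CV$ is then at most $(2m_0+1)\,n\E[V_0^2\1(V_0\le\epsilon)]$, which tends to $(2m_0+1)\epsilon$ by Karamata's theorem.
\end{remark}

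\begin{remark}
Condition $\CV$ also follows from the anti-clustering condition used for indices other than one in \cite[(4.8)]{BMW} and \cite[(2.2)]{MMW}, namely
\[
\lim_{l\to\infty}\limsup_{n\to\infty}A_{n,l}=0,\qquad A_{n,l}:=n\sum_{t=l}^{k_n}\E[(V_0\wedge1)(V_t\wedge1)] .
\]
For $\epsilon\le1$, expanding the square bounds the expression in $\CV$ by $2l\epsilon+2A_{n,l}+o(1)$.

This applies to the ARMAX and mARMAX models of \cite{BN} when $k_n=o(n/\log^2n)$. There $Z_t\le\rho^tZ_0+Z_t'$ for some $\rho<1$, with $Z_t'\le Z_t$ independent of $Z_0$. So the $t$-th term of $A_{n,l}$ is at most
\[
n\rho^{t/2}\,\E[V_0^{1/2}(V_0\wedge1)]+n\big(\E[V_0\wedge1]\big)^2=O\big(\rho^{t/2}+n^{-1}\log^2n\big).
\]
\end{remark}

\section{Conclusions}\label{sec:conclusion}

The identity $c(\alpha)=1$ behind the stable sums method comes from scale invariance and the linearity of expectation. The stable limit then reduces to a computation for independent blocks, which also shows what must be added to the hypotheses of \cite{BN}. The addition concerns the small values only. It is satisfied by the short-memory models above, so the correction does not affect the use of the method for such series.

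\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We mostly drop the index $n$. Write $k=k_n$, $r=r_n$, $V_t=Z_t/z_n$, $p=\P(V_0>1)$, and
\[
B=\sum_{t=1}^kV_t,\qquad H_\epsilon=\sum_{t=1}^kV_t\1(V_t>\epsilon),\qquad L_\epsilon=B-H_\epsilon .
\]
The normalized mean with threshold $\epsilon$ and cap $x$ is
\[
G_n(\epsilon,x)=\frac{\E[H_\epsilon\wedge x]}{kp}.
\]

\begin{lemma}\label{lem:scaling}
Under $\AC(z_n)$, we have $G_n(c\epsilon,cx)-G_n(\epsilon,x)\to0$ for all $c,\epsilon,x>0$. If also $k_n\to\infty$, then $G_n(\epsilon,x)$ has a finite limit.
\end{lemma}

\begin{proof}
Put $M=x/\epsilon$ and
\[
T_{i,j}=\sum_{t=i}^j\frac{V_t}\epsilon\,\1(V_t>\epsilon),\qquad D_j=T_{0,j}\wedge M-T_{1,j}\wedge M ,
\]
with $T_{1,0}=0$. By stationarity, $\sum_{j=0}^{k-1}\E D_j$ telescopes to $\E[T_{1,k}\wedge M]$. Moreover $0\le D_j\le M$, and $D_j=0$ unless $V_0>\epsilon$. Hence
\[
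G_n(\epsilon,x)=\frac{\epsilon\,\P(V_0>\epsilon)}p\cdot\frac1k\sum_{j=0}^{k-1}\E[D_j\mid V_0>\epsilon].
\]
The first factor tends to one by \eqref{eq:marginal}. For fixed $j$, \eqref{eq:RV} shows that $\E[D_j\mid V_0>\epsilon]$ has a limit $g_j(M)$ depending only on $j$ and $M$; the indicators cause no difficulty, because $\P(Y|\bfTh_t|=1)=0$. For $l<j<k$, we have $D_j=D_l$ unless $\max_{l\le t\le k}V_t>\epsilon$. Therefore
\[
\limsup_{n\to\infty}\Big|G_n(\epsilon,x)-\frac1k\sum_{j=0}^{k-1}g_{j\wedge l}(M)\Big|\le M\eta_l(\epsilon).
\]
The average is the same for $(\epsilon,x)$ and for $(c\epsilon,cx)$, and it converges if $k\to\infty$. Letting $l\to\infty$ proves both assertions.
\end{proof}

\subsection{Proof of (i)}
Fix $0<x<y$ and put $K=xy/\epsilon$. Lemma~\ref{lem:scaling}, applied twice, gives
\begin{equation}\label{eq:exchange}
\begin{aligned}
\int_x^y\frac{\P(H_\epsilon>s)}{kp}\,ds&=G_n(\epsilon,y)-G_n(\epsilon,x)\\
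&=G_n(x,K)-G_n(y,K)+o(1).
\end{aligned}
\end{equation}

\emph{Removing the cap.} Without the cap $K$, the last difference would be $\E[H_x-H_y]/(kp)$, which tends to $\log(y/x)$ by \eqref{eq:marginal}. Let $N$ count the times $t\in[1,k]$ with $V_t>x$. Since $0\le H_x-H_y\le yN$, the cap changes the difference by at most $y\,\E[N\1(H_x>K)]/(kp)$.

Let $N'$ count those of the $N$ times that are followed by another one at least $l$ steps later. Then $N\le N'+l$, so $N>2l$ implies $N\le2N'$. If instead $N\le2l$ and $H_x>K$, then some $V_t$ exceeds $K/(2l)$. Thus
\[
N\1(H_x>K)\le2N'+2l\sum_{t=1}^k\1\big(V_t>K/(2l)\big).
\]
Since $\E N'\le k\,\P(V_0>x,\ \max_{l\le t\le k}V_t>x)$, we get
\[
\limsup_{n\to\infty}\frac{\E[N\1(H_x>K)]}{kp}\le\frac{2\eta_l(x)}x+\frac{4l^2}K .
\]
Let $\epsilon\downarrow0$, so that $K\to\infty$, and then let $l\to\infty$. By \eqref{eq:exchange},
\begin{equation}\label{eq:integrated}
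\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\Big|\int_x^y\frac{\P(H_\epsilon>s)}{kp}\,ds-\log\frac yx\Big|=0 .
\end{equation}

\emph{Removing the threshold.} For $s\in[x,y]$ and $\delta>0$,
\[
\P(B>y+\delta)-\P(L_\epsilon>\delta)\le\P(H_\epsilon>s)\le\P(B>x).
\]
Hence \eqref{eq:integrated} and $\CS(z_n)$ yield
\[
\limsup_{n\to\infty}\frac{\P(B>y+\delta)}{kp}\le\frac{\log(y/x)}{y-x}\le\liminf_{n\to\infty}\frac{\P(B>x)}{kp}.
\]
The middle term lies between $1/y$ and $1/x$. As $x<y$ and $\delta$ are arbitrary, \eqref{eq:tail} follows. Taking $z_n=x_{k_n}^\alpha$ and $x=1$ gives \eqref{eq:LD}.\qed

\subsection{Proof of (ii)}\label{sec:proof2}
From now on $z_n=a_n$. Then $kp\sim k/n\to0$ and $rkp\to1$, so (i) reads
\begin{equation}\label{eq:levy}
r\,\P(B>x)\to1/x,\qquad x>0.
\end{equation}
In particular, $B\to0$ in probability and $b:=\E[B\wedge1]\to0$. Fix $u\ne0$, and let $\phi_n=\E e^{iu(B-b)}$ and
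\[
f_b(x)=e^{iu(x-b)}-1-iu(x\wedge1-b)+\tfrac12u^2(x\wedge1-b)^2 .
\]
By the definitions of $b$ and $v_n$,
\[
r(\phi_n-1)=r\,\E f_b(B)-\tfrac12u^2v_n .
\]

Let $0<\delta<1$. Once $b\le\delta$, Taylor's formula gives $|f_b(x)|\le|u|^3\delta(x-b)^2$ on $[0,\delta]$. So the event $\{B\le\delta\}$ contributes at most $|u|^3\delta v_n$ to $r\,\E f_b(B)$, in absolute value. The event $\{B>\delta\}$ contributes $\int_\delta^\infty f_0(x)x^{-2}dx+o(1)$. This follows from \eqref{eq:levy}, because $f_b$ converges uniformly to the bounded continuous function $f_0$. Since $\int_0^\infty f_0(x)x^{-2}dx=\psi(u)+u^2$ and $\delta$ is arbitrary,
\[
r(\phi_n-1)=\psi(u)-\tfrac12u^2(v_n-2)+o(1+v_n).
\]
As $\phi_n\to1$, the same expansion holds for $r\log\phi_n$. Consequently,
\[
\phi_n^r-\exp\big\{\psi(u)-\tfrac12u^2(v_n-2)\big\}\to0 .
\]
Indeed, this is clear along subsequences where $v_n$ is bounded, and both terms tend to zero along subsequences where $v_n\to\infty$. Since $rb=d_n^*/a_n$, condition $\MX(k_n)$ gives \eqref{eq:cf}.

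The ``if'' part now follows from \eqref{eq:psi} and L\'evy's continuity theorem. Conversely, suppose that $(S_n-c_n)/a_n$ converges to a stable law with $a=1$ and scale $\sigma$. Taking moduli in \eqref{eq:cf} gives $v_n-2\to(2\sigma-\pi)/|u|$ for every $u\ne0$, which forces $v_n\to2$. Then $(S_n-d_n^*)/a_n$ converges in distribution too, so the deterministic difference $(d_n^*-c_n)/a_n$ has a finite limit.\qed

\subsection{Proof of (iii)}\label{sec:proof3}
We check the two conditions in (ii). Put
\[
w_\epsilon=\limsup_{n\to\infty}(r\Var L_\epsilon)^{1/2},
\]
so that $w_\epsilon\to0$ as $\epsilon\downarrow0$. Fix $\epsilon<1$ with $w_\epsilon<\infty$. Then $\lambda:=\E L_\epsilon\to0$, because $0\le L_\epsilon\le B\to0$ in probability and $\Var L_\epsilon\to0$.

\emph{The variance.} The left-hand side of \eqref{eq:cf} has modulus at most one. Taking $|u|$ large shows that $\liminf v_n\ge2$. In the other direction, $|B\wedge1-\lambda\wedge1|\le H_\epsilon\wedge1+|L_\epsilon-\lambda|$, so
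\[
v_n^{1/2}\le\Big(\int_0^12s\,r\P(H_\epsilon>s)\,ds\Big)^{1/2}+(r\Var L_\epsilon)^{1/2}.
\]
The integrand is at most $2n\P(V_0>\epsilon)=O(1)$, and its upper limit is at most $2$ by \eqref{eq:levy}. Fatou's lemma gives $\limsup v_n^{1/2}\le\sqrt2+w_\epsilon$. Hence $v_n\to2$.

\emph{The centering.} Let $R=L_\epsilon+H_\epsilon\wedge1-B\wedge1$. Then $0\le R\le L_\epsilon\1(B>1)$. By the Cauchy--Schwarz inequality and \eqref{eq:levy},
\[
0\le r\E R\le\lambda\,r\P(B>1)+\big(r\Var L_\epsilon\cdot r\P(B>1)\big)^{1/2}\le w_\epsilon+o(1).
\]
By the definition of $R$ and by \eqref{eq:marginal},
\[
\frac{d_n^*}{a_n}=r\lambda+rkp\,G_n(\epsilon,1)-r\E R,\qquad
\frac{d_n}{a_n}=\frac nk\lambda+\log\frac1\epsilon+o(1).
\]
Here $(n/k-r)\lambda\to0$, and $rkp\,G_n(\epsilon,1)$ converges by Lemma~\ref{lem:scaling}. So the sequence $(d_n^*-d_n)/a_n$ is bounded, and its upper and lower limits differ by at most $w_\epsilon$. It does not depend on $\epsilon$, and therefore it converges.\qed

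\end{document}
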